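\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\newcommand{\norm}[1]{\|#1\|}

\title{\bf Local Minimizers from Random Proximal Errors:\\
Bounded Runs under Generic Tilts, without the KL Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. We study inexact proximal gradient methods for minimizing $f+g-\la v,\cdot\ra$ on $\R^n$, where $g$ is weakly convex and $f$ is a $\mathcal C^1$ function satisfying the one-sided descent condition. We assume no Lipschitz continuity of $\nabla f$, Kurdyka--\L ojasiewicz (KL) property, definability, or active manifold. Two results are proved for Lebesgue almost every tilt $v$. First, if the subproblem tolerances are controlled by the decrease of the objective, then every bounded run has finite length and converges to a stationary point. Second, if the tolerances follow a specific adaptive rule and the approximate proximal points are suitably random, for instance uniform among the admissible ones, then almost surely a bounded run converges to a local minimizer with quadratic growth. This holds for every starting point. Second derivatives are replaced in the proof by a rigidity property of affine rescalings of a pair of convex functions.}

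\section{Introduction}

Consider the family of problems
\begin{equation}\label{problem}
{\rm minimize}\quad \ph_v(x):=f(x)+g(x)-\la v,x\ra\quad\text{over }\;x\in\R^n,
\end{equation}
indexed by a {\em tilt} $v\in\R^n$. Here $g:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (l.s.c.), and {\em $\varrho$-weakly convex}, meaning that $g+\frac\varrho2\norm{\cdot}^2$ is convex. The function $f:\R^n\to\R$ is $\mathcal C^1$ and satisfies, for some $L>0$, the {\em descent condition}
\begin{equation}\label{descent}
f(y)\le f(x)+\la\nabla f(x),y-x\ra+\tfrac L2\norm{y-x}^2\qquad(x,y\in\R^n).
\end{equation}
Under these assumptions, Khanh, Mordukhovich, Phat, and Tran \cite{kmpt} designed an inexact proximal gradient method with self-adjusting tolerances and proved stationarity of its accumulation points. Their convergence theorem for the whole sequence requires in addition that $f$ be $\mathcal C^2$ with Lipschitz gradient and that a merit function have the KL property. They conclude by asking for conditions under which their methods converge to local or global minimizers. We address the local question. The closest developments are the following.

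$\bullet$ Convergence of the whole sequence is usually derived from a KL inequality \cite{abs}. Xu, Li, and Pong \cite{xlp} recently extended this approach to approximate subgradients of weakly convex functions. The limits obtained in this way are stationary but need not be minimizers.

$\bullet$ For sufficiently smooth functions, noise \cite{pemantle} or random initialization \cite{lee,mb} excludes strict saddle points. Davis and Drusvyatskiy \cite{dd} proved that randomly initialized exact proximal methods avoid strict saddles lying on smooth {\em active manifolds}. Together with the genericity theory of \cite{dil}, this gives convergence to local minimizers for generic tilts of weakly convex {\em semialgebraic} problems. Stochastic counterparts, again under active manifold assumptions, appear in \cite{bhs,ddj,qmmz}.

$\bullet$ Davis, D\'iaz, and Drusvyatskiy \cite{ddd} quantify the escape of a perturbed inexact proximal method from strict saddles of a Moreau envelope with local second-order smoothness. Guan and So \cite{gs} compute approximate second-order stationary points of weakly convex functions in a Goldstein sense, which is weaker than local minimality.

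We show that, for generic tilts, the assumptions made in \eqref{problem} and \eqref{descent} already suffice. Fix $f$, $g$, and a proximal parameter $0<\lambda<1/\max\{L,\varrho\}$. Our contributions are as follows.

$\bullet$ {\em Global convergence without the KL property} (Theorem~\ref{thm:conv}). For almost every $v$, every bounded run whose tolerances are controlled by the objective decrease has finite length and converges to a stationary point. The errors may be adversarial. This covers the exact proximal gradient method and the method of \cite{kmpt} with its quadratic tolerance rule. For runs in a fixed ball with bounded initial data, the number of iterations with residual above $\eta$ is $O(\log(1/\eta))$ on average over a ball of tilts, with a constant depending on the problem and on $n$.

$\bullet$ {\em Convergence to local minimizers} (Theorem~\ref{thm:main}, the main result). Let the tolerances be updated as in Algorithm~\ref{alg}, which differs from \cite{kmpt} by allowing them to grow after a large decrease and by accepting every step. Let the errors be random in the sense of Definition~\ref{def:spread}. Then for almost every $v$ and every starting point, almost surely the run is either unbounded or converges to a local minimizer with quadratic growth.

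To our knowledge, the second result is new even for the proximal point method ($f=0$). The main difficulty comes from \eqref{descent}. If $\nabla f$ is locally Lipschitz, then Rademacher's theorem and the area formula provide a linearization at the stationary points of almost every tilt. Under \eqref{descent} they do not. For example, if $g=0$ and $-f'$ is the Cantor function, then for almost every $v\in(-1,0)$ the function $f$ has no finite second derivative at the stationary point of $\ph_v$. In general $\ph_v$ is a difference of two convex functions, and both may have infinite curvature at the same point.

We rescale these two functions by affine maps adapted to their sum. At typical points that are not minimizers with quadratic growth, a linear combination of the limit functions is convex and constant along a line. This line gives an unstable coordinate for the iteration, although the limits need not be quadratic or differentiable.

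Several tools are borrowed. The rescaling uses Macbeath regions \cite{macbeath} and the cap covering technique of \cite{elr,bl}. That technique was applied to differences of convex functions in \cite{pz,fpr}, and the finiteness assertion in Theorem~\ref{thm:conv}(i) should be regarded as a variant of those results. Step~4 in the proof of Proposition~\ref{prop:blow} adapts the contact set argument of Alexandrov and Jensen \cite{jensen}. Tolerances proportional to a decrease were used in \cite{blpp}.

Section~\ref{sec:pre} contains preliminaries. Section~\ref{sec:struct} describes the stationary points of generic tilts, and Section~\ref{sec:alg} analyzes the algorithms. Section~\ref{sec:concl} lists the questions that remain open.

\section{Basic Definitions and Preliminaries}\label{sec:pre}

We write $\B$ for the closed unit ball and $|E|$ for the outer Lebesgue measure of $E$. The symbol $C_n$ denotes constants that depend only on $n$. Throughout, $f$ and $g$ are as in \eqref{problem}--\eqref{descent}, and $\lambda\in(0,1/\max\{L,\varrho\})$ is fixed. As in DC programming \cite{dc}, put
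\[
G:=g+\frac{\norm\cdot^2}{2\lambda},\qquad H:=\frac{\norm\cdot^2}{2\lambda}-f,\qquad W:=G+H .
\]
These functions are strongly convex with modulus $m:=\lambda^{-1}-\max\{L,\varrho\}$, so their conjugates are finite and $\mathcal C^1$. Moreover, $H$ is finite and $\mathcal C^1$, and $\ph_v=G-H-\la v,\cdot\ra$.

A point $\bar x$ is {\em stationary} for $\ph_v$ if $0\in\partial\ph_v(\bar x)$, which amounts to $\nabla H(\bar x)+v\in\partial G(\bar x)$. It is a {\em strong local minimizer} if $\ph_v(x)\ge\ph_v(\bar x)+c\norm{x-\bar x}^2$ near $\bar x$ for some $c>0$.

The {\em Fenchel gap} of a proper l.s.c.\ convex function $F$ is $D_F(x,s):=F(x)+F^*(s)-\la s,x\ra\ge0$. Strong convexity and the definitions give
\begin{align}
D_F(x,s)&\ge\tfrac m2\norm{x-\nabla F^*(s)}^2\quad\text{for }F\in\{G,H,W\},\label{sc}\\
\ph_{u-w}(x)&=D_G(x,u)-D_H(x,w)+H^*(w)-G^*(u),\label{value}\\
D_W(x,u+w)&\le D_G(x,u)+D_H(x,w).\label{sum}
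\end{align}
Define continuous mappings of $z\in\R^n$ by
\[
x(z):=\nabla W^*(z),\quad w(z):=\nabla H(x(z)),\quad u(z):=z-w(z),\quad \pi_t(z):=u(z)-tw(z).
\]
Since $u(z)\in\partial G(x(z))$, equality holds in \eqref{sum} for $(u,w)=(u(z),w(z))$ and all $x$. The stationary points of $\ph_v$ are exactly the points $\bar x=x(\bar z)$ with $\pi_1(\bar z)=v$, and then $\bar z=2\nabla H(\bar x)+v$.

In the next definition and three lemmas, $\chi:\R^n\to\R$ is any strongly convex $\mathcal C^1$ function and $h>0$.

\begin{Definition}[sections and cores]
An {\em $h$-section} of $\chi$ is a set $K=\{\gamma\le2h\}$, where $\gamma-\chi$ is affine, $\gamma\ge0$, and $\min\gamma\le h$. For $s>0$ let $K^s:=\{z\mid z+s(K-K)\subset K\}$. The {\em core} of $K$ is $K^\circ:=K^{1/(2n+2)}$. The {\em Macbeath body} at $z$ is the symmetric convex body
\[
M(z,h):=\{\xi\mid \chi(z+\xi)+\chi(z-\xi)-2\chi(z)\le h\}.
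\]
\end{Definition}

\begin{Lemma}\label{lem:sec}
Let $K=\{\gamma\le2h\}$ be an $h$-section, and let $\gamma(z_0)\le h$. Then:

{\bf(i)} $\{\gamma\le Rh\}\subset z_0+R(K-z_0)$ for $R\ge1$.

{\bf(ii)} $M(z,h)\subset3(K-K)$ for $z\in K$, and $K-K\subset(4/s)M(z,h)$ for $z\in K^s$.

{\bf(iii)} $|K^s|\ge(1-(n+1)s)^n|K|$ for $s\le1/(n+1)$, and $|M(z,h)|\le(3n+3)^n|K|$ for $z\in K$. In particular,
\begin{equation}\label{coremass}
(6n+6)^n\int_{K^\circ}\frac{dz}{|M(z,h)|}\ge1 .
\end{equation}
\end{Lemma}

\begin{proof}
If $\gamma(z)\le Rh$, then $\gamma(z_0+(z-z_0)/R)\le2h$ by convexity, which is (i).

If $z\in K$ and $\xi\in M(z,h)$, then $\gamma(z\pm\xi)\le5h$, and so $2\xi\in5(K-K)$ by (i). If $z\in K^s$, then the second difference defining $M(z,h)$ is at most $4h$ on $s(K-K)$. It is convex in $\xi$ and vanishes at $0$, so (ii) follows.

The centroid $c$ of $K$ satisfies $c-K\subset n(K-c)$; see \cite{schneider}. Hence $K-K\subset(n+1)(K-c)$ and $c+(1-(n+1)s)(K-c)\subset K^s$. Together with (ii), this proves (iii).
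\end{proof}

\begin{Lemma}\label{lem:weak}
Let $E$ be measurable and $\eta\in(0,1)$. The union of all $h$-sections $K$ with $|K\cap E|\ge\eta|K|$ has measure at most $C|E|$, where $C$ depends only on $n$ and $\eta$.
\end{Lemma}

\begin{proof}
Choose $s=s(n,\eta)$ so that $|K\setminus K^s|\le\eta|K|/2$ for all sections. The function
\[
z\mapsto\int_E\frac{\mathbf 1[\,z-z'\in(4/s)M(z',h)\,]}{|M(z',h)|}\,dz'
\]
has integral $(4/s)^n|E|$. On each of the sections in question it is at least $(3n+3)^{-n}\eta/2$, as is seen by restricting $z'$ to $E\cap K^s$ and using Lemma~\ref{lem:sec}. Markov's inequality completes the proof.
\end{proof}

The next lemma says that, at most points, sections grow no faster than the square root of their height.

\begin{Lemma}\label{lem:center}
Let $R\ge1$, $\Lambda>0$, and $S(z):=\{z'\mid\chi(z')-\chi(z)-\la\nabla\chi(z),z'-z\ra\le Rh\}$. For every ball $Z'$,
\[
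\big|\{z\mid S(z)\subset Z',\ \ S(z)-z\not\subset\Lambda M(z,h)\}\big|\le C_n\sqrt R\,\Lambda^{-1}|Z'|.
\]
\end{Lemma}

\begin{proof}
Each $S(z)$ is an $(Rh/2)$-section. Among those contained in $Z'$, choose a maximal family $K_i=\{\gamma_i\le Rh\}$ with pairwise disjoint cores. Then $\sum_i|K_i|\le2^n|Z'|$.

If $K=S(z)=\{\gamma\le Rh\}$ lies in $Z'$, there is a point $z'\in K^\circ\cap K_i^\circ$ for some $i$. Lemma~\ref{lem:sec}(ii) gives $K-K\subset C_n(K_i-K_i)$, and so $z'+C_n^{-1}(K-K)\subset K\cap K_i$. On this set the affine function $\gamma_i-\gamma$ has absolute value at most $Rh$. It is therefore at most $C_nRh$ on $z'+(K-K)\supset K$. Thus $K\subset\Omega_i:=\{\gamma_i\le C_nRh\}$, and $\sum_i|\Omega_i|\le C_n|Z'|$ by Lemma~\ref{lem:sec}(i).

It remains to show that the points $z\in\Omega_i$ with $\Omega_i-\Omega_i\not\subset\Lambda M(z,h)$ fill at most a fraction $C_n\sqrt R/\Lambda$ of $\Omega_i$. This statement is affinely invariant. Take as a basis vectors $e_1,\ldots,e_n\in\Omega_i-\Omega_i$ of maximal determinant. Then $\Omega_i-\Omega_i\subset[-1,1]^n$ and $|\Omega_i|\ge1/C_n$. Put $\sigma:=n/\Lambda$. At each point in question, $\sigma e_l\notin M(z,h)$ for some $l$.

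Consider a chord of $\Omega_i$ parallel to $e_l$, and put $d:=2\sigma\sqrt R\ge2\sigma$. At distance at least $d/2$ from its ends, the slope of $\gamma_i$ along the chord is at most $C_nRh/d$ in absolute value. Hence the second difference of step $\sigma$ has integral at most $C_n\sigma^2Rh/d$ over the points at distance at least $d$ from the ends. It therefore exceeds $h$ on a part of the chord of length at most $2d+C_n\sigma^2R/d\le C_n\sigma\sqrt R$. Integrate over the chords and sum over $l$.
\end{proof}

\begin{Remark}\label{rem:epi}
We use the following facts from \cite[Chapter~7 and Theorem~11.34]{rw}. Functions $F_j$ {\em epi-converge} to $F$ if $\liminf F_j(y_j)\ge F(y)$ whenever $y_j\to y$, and if each $y$ has a {\em recovery sequence} $y_j\to y$ with $F_j(y_j)\to F(y)$. Every sequence of nonnegative l.s.c.\ convex functions vanishing at $0$ has a subsequence that epi-converges to a function of the same kind. The conjugates then epi-converge too, and they converge uniformly on compact subsets of $\inte\dom F^*$. Epi-convergence is preserved by adding continuous functions that converge locally uniformly.
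\end{Remark}

\section{Stationary Points of Generic Tilts}\label{sec:struct}

In this section we fix $\ell\in\N$ and put $Z:=(\ell+1)\B$ and $\ve_j:=2^{-j}$. Define
\[
\delta_j:=\max\Big\{\sqrt{\ve_j},\ \sup\big\{\norm{\nabla H(x)-w(z)}\;\big|\;z\in Z,\ \norm{x-x(z)}\le\ve_j^{1/4}\big\}\Big\},\qquad \kappa_j:=\ve_j/\delta_j^2\le1 .
\]
Continuity of $\nabla H$ gives $\delta_j\downarrow0$. We consider only indices $j\ge j_0$, where $j_0$ is so large that $2\delta_j\le1$ and $4\sqrt{\ve_j/m}\le\ve_j^{1/4}$ for these indices. Let $\chi_j:=W^*+\frac{\kappa_j}2\norm\cdot^2$, let $M_j(z)$ be its Macbeath body of height $\ve_j$, and set
\[
S_j(z,R):=\{z'\mid\chi_j(z')-\chi_j(z)-\la\nabla\chi_j(z),z'-z\ra\le R\ve_j\}.
\]
The quadratic term in $\chi_j$ makes these sets shrink:
\begin{equation}\label{shrink}
M_j(z)\subset\delta_j\B,\qquad S_j(z,R)\subset z+\sqrt{2R}\,\delta_j\B .
\end{equation}

\subsection{Counting Approximate Stationary Points}

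\begin{Definition}
A {\em $j$-triple} is a triple $(x,u_0,w_0)$ such that $D_G(x,u_0)+D_H(x,w_0)\le\ve_j$ and $z_0:=u_0+w_0\in\ell\B$. Its section is
\begin{equation}\label{gamma}
K:=\{\gamma\le2\ve_j\},\qquad\gamma(z):=D_W(x,z)+\tfrac{\kappa_j}2\norm{z-z_0}^2 .
\end{equation}
A point $x$ is {\em $j$-critical} for $v$ if it belongs to a $j$-triple with $u_0-w_0=v$. We then fix one such triple and call $K^\circ$ the core of $x$.
\end{Definition}

By \eqref{sum} we have $\gamma(z_0)\le\ve_j$, so $K$ is an $\ve_j$-section of $\chi_j$. Put $\beta:=104(n+1)$.

\begin{Proposition}\label{prop:key}
Let $K$ be the section of a $j$-triple $(x,u_0,w_0)$, and let $v:=u_0-w_0$. Then:

{\bf(i)} $K\subset z_0+2\delta_j\B\subset Z$. For $z\in K^\circ$ and $t\in[0,2]$, the vectors $z-z_0$, $w(z)-w_0$, and $\pi_t(z)-(u_0-tw_0)$ belong to $\beta M_j(z)$.

{\bf(ii)} If $x'$ is $j$-critical for $v$ and its core meets $K^\circ$, then
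\[
\norm{x'-x}\le4\sqrt{\ve_j/m},\qquad|\ph_v(x')-\ph_v(x)|\le\beta\ve_j,\qquad\la\xi,x'-x\ra\le\beta\ve_j\ \ \text{for all }\xi\in K-K .
\]
\end{Proposition}

\begin{proof}
(i) The first inclusion follows from \eqref{gamma}. Let $z\in K$. Then $D_H(x,w(z))\le D_W(x,z)\le2\ve_j$, so \eqref{sc} gives $\norm{\nabla H^*(w_0)-x(z)}\le4\sqrt{\ve_j/m}\le\ve_j^{1/4}$. Since $w_0=\nabla H(\nabla H^*(w_0))$, we get $\norm{w(z)-w_0}\le\delta_j$. Now apply \eqref{sum} to the mixed pair $(u_0,w(z))$:
\[
\gamma(u_0+w(z))\le D_G(x,u_0)+D_H(x,w(z))+\ve_j/2\le4\ve_j .
\]
Lemma~\ref{lem:sec}(i) yields $w(z)-w_0\in4(K-K)$. Consequently,
\begin{equation}\label{pit}
\pi_t(z)-(u_0-tw_0)=(z-z_0)-(1+t)(w(z)-w_0)\in(5+4t)(K-K).
\end{equation}
For $z\in K^\circ$ we have $K-K\subset8(n+1)M_j(z)$, and (i) follows.

(ii) Let $z$ lie in both cores. Then $D_W(x,z)\le2\ve_j$ and $D_W(x',z)\le2\ve_j$, so \eqref{sc} gives the first estimate. If $z+\xi\in K$, then
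\[
\la\xi,x'-x\ra=D_W(x,z+\xi)-D_W(x,z)-D_W(x',z+\xi)+D_W(x',z)\le4\ve_j .
\]
Hence $|\la\xi,x'-x\ra|\le8(n+1)\ve_j$ on $K-K$, which gives the third estimate. By \eqref{value}, the values of $\ph_{\pi_1(z)}$ at $x$ and $x'$ differ by at most $4\ve_j$. Since $\pi_1(z)-v\in9(K-K)$ by \eqref{pit}, the values of $\ph_v$ differ by at most $(4+72(n+1))\ve_j$.
\end{proof}

For $t\in[0,2]$, $s\in\R^n$, and measurable $E\subset Z$, define
\[
\nu_j^t(s,E):=(6n+6)^n\int_E\frac{\mathbf 1[\,s-\pi_t(z)\in\beta M_j(z)\,]}{|M_j(z)|}\,dz,\qquad N_j(v):=\nu^1_j(v,Z).
\]
Fubini's theorem, Proposition~\ref{prop:key}(i), and \eqref{coremass} give
\begin{equation}\label{nu}
\int_{\R^n}\nu^t_j(s,E)\,ds\le C_n|E|,\qquad \nu_j^t(u_0-tw_0,K^\circ)\ge1\ \text{ for every $j$-triple}.
\end{equation}

\begin{Proposition}\label{prop:count}
{\bf(i)} A family of $j$-critical points for $v$ with pairwise disjoint cores has at most $N_j(v)$ members, and $\int N_j(v)\,dv\le C_n|Z|$.

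{\bf(ii)} $|\pi_t(E)|\le C_n|E|$ for all $E\subset\R^n$ and $t\in[0,2]$.
\end{Proposition}

\begin{proof}
Assertion (i) is immediate from \eqref{nu}. For (ii), first let $E\subset\ell\B$ be compact. Each $z_0\in E$ gives a $j$-triple $(x(z_0),u(z_0),w(z_0))$, so $\nu^t_j(s,E+2\delta_j\B)\ge1$ for $s\in\pi_t(E)$. Thus $|\pi_t(E)|\le C_n|E+2\delta_j\B|\to C_n|E|$. As $\ell$ is arbitrary, the estimate holds for all compact sets. It passes to open sets by exhaustion, and then to all sets.
\end{proof}

\subsection{Rescaling and the Unstable Direction}

\begin{Definition}[contact index]
For $s>0$, let $\tau_s(z)$ be the largest $t\in[0,2]$ such that
\[
D_G(x,u(z))\ge t\,D_H(x,w(z))\quad\text{whenever }\norm{x-x(z)}<s .
\]
The {\em contact index} of $z$ is $\tau(z):=\lim_{s\downarrow0}\tau_s(z)$. A compact set $A\subset Z$ is {\em regular} if the restriction of $\tau$ to $A$ is continuous and $\tau_s\to\tau$ uniformly on $A$.
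\end{Definition}

Each $\tau_s$ is upper semicontinuous, because $G^*$ and $H^*$ are continuous. Also, $\tau_s$ increases as $s$ decreases. By the theorems of Egorov and Lusin, there are regular sets $A$ with $|Z\setminus A|$ arbitrarily small. It follows from \eqref{sc} and \eqref{value} that
\begin{equation}\label{stable}
\tau(z)>1\ \Longrightarrow\ x(z)\text{ is a strong local minimizer of }\ph_{\pi_1(z)} .
\end{equation}

\begin{Lemma}\label{lem:good}
Let $A$ be regular and $\Lambda\ge1$. There are measurable sets $A_j\subset A$ and integers $l_j\to\infty$ such that $\limsup_j|A\setminus A_j|\le C_n|Z|/\Lambda$ and, for all large $j$, all $z\in A_j$, and all $R\in\{1,2,4,\ldots,2^{l_j}\}$,
\begin{equation}\label{good}
S_j(z,R)-z\subset\Lambda R^{3/4}M_j(z),\qquad|S_j(z,R)\setminus A|\le|S_j(z,R)|/l_j .
\end{equation}
\end{Lemma}

\begin{proof}
First replace $l_j$ by a fixed integer $l\ge2$. For large $j$, the sets $S_j(z,R)$ in question lie in $2Z$. By Lemma~\ref{lem:center}, the first condition fails on a set of measure at most $C_n|Z|\Lambda^{-1}\sum_RR^{-1/4}\le C_n|Z|/\Lambda$. Next apply Lemma~\ref{lem:weak} to $E=(A+\sqrt{2R}\,\delta_j\B)\setminus A$, whose measure tends to $0$. By \eqref{shrink}, the second condition fails on a subset of $A$ whose measure tends to $0$. Now let $l=l_j$ tend to infinity sufficiently slowly, and remove from $A$ a measurable hull of the exceptional points.
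\end{proof}

Given $z_j\in A_j$, use John's theorem to choose a matrix $B_j$ with $B_j\B\subset M_j(z_j)\subset\sqrt n\,B_j\B$. The {\em rescaled coordinate} $y$ of a point $x$ and the rescaled functions are defined by
\begin{equation}\label{rescale}
x=x(z_j)+\ve_jB_j^{-T}y,\qquad G_j(y):=\frac{D_G(x,u(z_j))}{\ve_j},\qquad H_j(y):=\frac{D_H(x,w(z_j))}{\ve_j}.
\end{equation}
These functions and $W_j:=G_j+H_j$ are convex and nonnegative, and they vanish at $0$. Gaps transform by $\ve_jD_{G_j}(y,\zeta)=D_G(x,u(z_j)+B_j\zeta)$, and likewise for $H$ and $W$. The {\em rescaled data} of $z'\in\R^n$ is the triple $(y',\zeta',\eta')$, where $y'$ is the rescaled coordinate of $x(z')$, $z'=z_j+B_j\zeta'$, and $w(z')=w(z_j)+B_j\eta'$.

Put $q_j(\zeta):=\kappa_j\norm{B_j\zeta}^2/(2\ve_j)$. Then $S_j(z_j,R)=z_j+B_j\{W_j^*+q_j\le R\}$. The inclusion $B_j\B\subset M_j(z_j)$ gives $W_j^*+q_j\le1$ on $\B$. Hence
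\begin{equation}\label{coercive}
W_j^*\le1\ \text{ on }\B,\qquad W_j(y)\ge\norm y-1,\qquad q_j(\zeta)\le\norm\zeta^2 .
\end{equation}

The following proposition is our substitute for a second-order expansion.

\begin{Proposition}\label{prop:blow}
Let $A$ and $A_j$ be as in Lemma~{\rm\ref{lem:good}}. Suppose that $z_j\in A_j$ and $z_j\to\bar z$ along a subsequence, and that $t:=\tau(\bar z)\le1$. Then along a further subsequence:

{\bf(i)} $H_j$ converges locally uniformly to a finite function $H_\infty$, and $G_j$ epi-converges to a function $G_\infty$.

{\bf(ii)} There is a unit vector $e$ such that $V:=G_\infty-tH_\infty$ satisfies $V(y+\sigma e)=V(y)$ for all $y\in\R^n$ and $\sigma\in\R$.

{\bf(iii)} If $(y',\zeta',\eta')$ is a cluster point of the rescaled data of points $z_j'\in A$, then $\la\zeta'-(1+t)\eta',e\ra=0$.
\end{Proposition}

\begin{proof}
{\em Step~1: compactness.} Given $r>0$, choose a power $R$ of $2$ with $r\sqrt n\Lambda R^{3/4}\le R$. By \eqref{good}, for large $j$ the set $\{W_j^*+q_j\le R\}$ lies in the ball of radius $\sqrt n\Lambda R^{3/4}$. Outside this ball, convexity gives $(W_j^*+q_j)(\zeta)\ge r\norm\zeta$. Thus $(W_j^*+q_j)^*\le R$ on $r\B$.

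This conjugate is the infimal convolution of $W_j$ and $q_j^*$. So for each $x$ with rescaled coordinate in $r\B$ there is $x'$ with
\[
D_W(x',z_j)+\norm{x-x'}^2/(2\kappa_j)\le R\ve_j .
\]
Then $\norm{x-x(z_j)}\le\sqrt{2R\ve_j}+\sqrt{2R\ve_j/m}\le\ve_j^{1/4}$ for large $j$. By convexity of $H$,
\[
D_H(x,w(z_j))\le D_H(x',w(z_j))+\la\nabla H(x)-w(z_j),x-x'\ra\le R\ve_j+\delta_j\sqrt{2R\kappa_j\ve_j}=(R+\sqrt{2R})\ve_j .
\]
Hence the $H_j$ are locally uniformly bounded, and (i) follows from Remark~\ref{rem:epi}. Also, $W_j$ epi-converges to $W_\infty:=G_\infty+H_\infty$, and $\B\subset\dom W_\infty^*$ by \eqref{coercive}.

The bound on $H_j$ and \eqref{sc} imply $\ve_jB_j^{-T}\to0$, while \eqref{shrink} implies $B_j\to0$. Finally, \eqref{good} gives
\begin{equation}\label{dense}
|S_j(z_j,R)\setminus A|=o(|\det B_j|)\quad\text{for each fixed }R .
\end{equation}

{\em Step~2: points of $A$ give affine minorants of $V$.} Suppose that the rescaled data $(y_j',\zeta_j',\eta_j')$ of $z_j'\in A$ converge to $(y',\zeta',\eta')$ along a subsequence. The numbers $G_j^*(\zeta_j'-\eta_j')$ and $H_j^*(\eta_j')$ are nonnegative, and their sum is $W_j^*(\zeta_j')\le\la\zeta_j',y_j'\ra$. We may thus assume that they converge to some $a_1$ and $a_2$.

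We have $z_j'\to\bar z$, and bounded sets of rescaled coordinates shrink to $x(\bar z)$. Regularity of $A$ therefore gives, on any fixed bounded set,
\[
D_{G_j}(\cdot,\zeta_j'-\eta_j')\ge t_jD_{H_j}(\cdot,\eta_j')\quad\text{with }t_j\to t .
\]
Passing to the limit along recovery sequences for $G_\infty$, we obtain
\[
G_\infty(y)+a_1-\la\zeta'-\eta',y\ra\ge t\big[H_\infty(y)+a_2-\la\eta',y\ra\big]\quad\text{for all }y,
\]
where the bracket is nonnegative. Hence the affine function $a(y):=\la\zeta'-(1+t)\eta',y\ra-a_1+ta_2$ satisfies
\begin{equation}\label{minorant}
0\le V(y)-a(y)\le W_\infty(y)+\lim_jW_j^*(\zeta_j')-\la\zeta',y\ra .
\end{equation}
The choice $z_j'=z_j$ shows that $V\ge0=V(0)$.

{\em Step~3: $V$ is convex.} Let $\zeta'\in\inte\dom W_\infty^*$. Near $\zeta'$ the functions $W_j^*+q_j$ are uniformly bounded for large $j$. By \eqref{dense}, there are $z_j'=z_j+B_j\zeta_j'\in A$ with $\zeta_j'\to\zeta'$. The vectors $y_j'=\nabla W_j^*(\zeta_j')$ and $\eta_j'=\nabla H_j(y_j')$ are bounded, and $W_j^*(\zeta_j')\to W_\infty^*(\zeta')$. By \eqref{minorant}, $V$ has an affine minorant $a$ with $V-a\le D_{W_\infty}(\cdot,\zeta')$.

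For $y$ in the convex set $\dom V=\dom W_\infty$, the infimum of $D_{W_\infty}(y,\zeta')$ over $\zeta'\in\inte\dom W_\infty^*$ is $0$. So $V$ agrees on its domain with the supremum of its affine minorants. Thus the proper l.s.c.\ function $V$ is convex.

{\em Step~4: $\dom V^*$ has empty interior.} Otherwise $V-\la s_0,\cdot\ra$ is coercive for some $s_0$, and so it is at least $3$ on some sphere $\norm y=r$. We can then choose $t'\in(t,2)$ and a ball $U$ centered at $s_0$ such that, for all large $j$ and all $s\in U$, the function $G_j-t'H_j-\la s,\cdot\ra$ is at least $1$ on this sphere. It vanishes at $0$, so it has a local minimizer $y$ with $\norm y<r$.

Put $\eta:=\nabla H_j(y)$, $\zeta:=s+(1+t')\eta$, and $z':=z_j+B_j\zeta$. Since $s+t'\eta\in\partial G_j(y)$, the rescaled data of $z'$ is $(y,\zeta,\eta)$. Local minimality of $y$ implies $\tau(z')\ge t'$.

The quantities $\zeta$, $q_j(\zeta)$, and $W_j^*(\zeta)\le\la\zeta,y\ra$ are bounded uniformly in $j$ and $s$. Thus $z'\in S_j(z_j,R)$ for a fixed $R$. These sets shrink to $\bar z$, and $\tau$ is continuous on $A$, so $z'\notin A$ for large $j$. Since $\pi_{t'}(z')=\pi_{t'}(z_j)+B_js$, Proposition~\ref{prop:count}(ii) gives
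\[
|\det B_j|\,|U|\le C_n|S_j(z_j,R)\setminus A|,
\]
contrary to \eqref{dense}.

The convex set $\dom V^*$ contains $0$ and has empty interior. It therefore lies in $e^\perp$ for a unit vector $e$. Now $V=V^{**}$ gives (ii). By \eqref{minorant} we have $\zeta'-(1+t)\eta'\in\dom V^*$, which gives (iii).
\end{proof}

The next result, of Sard type, removes the borderline value of the contact index.

\begin{Proposition}\label{prop:sard}
The set $\pi_1(\{\tau=1\})$ has measure zero.
\end{Proposition}

\begin{proof}
Since $\ell$ is arbitrary, Proposition~\ref{prop:count}(ii) shows that it suffices to treat the compact set $A':=A\cap\{\tau=1\}\cap\ell\B$ for a regular $A$. Fix $\Lambda$ and the sets $A_j$ of Lemma~\ref{lem:good}. For $z\in Z$ let
\[
P_j(z):=\big\{\pi_1(z')\;\big|\;z'\in A',\ \ D_W(x(z'),z)\le2\ve_j,\ \ z'-z\in\beta M_j(z),\ \ w(z')-w(z)\in\beta M_j(z)\big\}.
\]
The mapping $P_j$ has compact graph, and $|P_j(z)|\le(3\beta)^n|M_j(z)|$.

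We claim that $|P_j(z)|/|M_j(z)|\to0$ uniformly in $z\in A'\cap A_j$. Indeed, every sequence $z_j\in A'\cap A_j$ has a subsequence to which Proposition~\ref{prop:blow} applies with $t=1$. The points $z'$ defining $P_j(z_j)$ have bounded rescaled data by \eqref{coercive}. So the sets $B_j^{-1}(P_j(z_j)-\pi_1(z_j))$ are uniformly bounded, and by assertion (iii) all their cluster points lie in $e^\perp$. Their measures tend to $0$, which proves the claim.

For $z'\in A'$, Proposition~\ref{prop:key}(i) shows that $\pi_1(z')\in P_j(z)$ for all $z$ in the core of the triple $(x(z'),u(z'),w(z'))$. By \eqref{coremass} and Fubini's theorem,
\[
|\pi_1(A')|\le C_n\int_{A'+2\delta_j\B}\frac{|P_j(z)|}{|M_j(z)|}\,dz\le o(1)+C_n|A\setminus A_j| .
\]
Let $j\to\infty$ and then $\Lambda\to\infty$.
\end{proof}

\begin{Proposition}\label{prop:generic}
For almost every $v$ there are a regular set $A$, sets $A_j$ as in Lemma~{\rm\ref{lem:good}}, an integer $N$, and an infinite set $J\subset\N$ such that, for $j\in J$,
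\begin{equation}\label{generic}
\sum_{i\ge0}2^{-i/2}N_{j+i}(v)\le N,\quad\text{and the core of every $j$-triple with $u_0-w_0=v$ meets $A_j$.}
\end{equation}
\end{Proposition}

\begin{proof}
By \eqref{nu}, the second property holds if $\nu^1_j(v,Z\setminus A_j)<1$. By Markov's inequality, the tilts violating \eqref{generic} at a given $j$ lie in a measurable set of measure at most $C_n(|Z|/N+|Z\setminus A_j|)$. Given $\eta>0$, choose $N$, $A$, and $\Lambda$ so that this bound is below $\eta$ for all large $j$. By Fatou's lemma, the tilts violating \eqref{generic} for all large $j$ form a set of measure at most $\eta$. Let $\eta\downarrow0$.
\end{proof}

\section{Inexact Proximal Gradient Methods}\label{sec:alg}

The proximal gradient subproblem for $\ph_v$ at $x$ is to minimize
\[
\Phi_x(p):=g(p)+(2\lambda)^{-1}\norm{p-x+\lambda(\nabla f(x)-v)}^2=G(p)-\la\nabla H(x)+v,p\ra+{\rm const}.
\]
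As in \cite{kmpt}, we measure errors by subproblem values. The admissible points for a tolerance $\omega\ge0$ form the compact convex set
\[
T(x,\omega):=\{p\mid\Phi_x(p)\le\inf\Phi_x+\omega\}=\{p\mid D_G(p,\nabla H(x)+v)\le\omega\}.
\]
The {\em residual} at $x$ is $\lambda^{-1}\norm{x-p}$, where $p$ is the exact minimizer of $\Phi_x$. The case $f=0$ is the proximal point method.

\begin{Algorithm}[inexact proximal gradient method with adaptive tolerances]\label{alg}\quad

{\bf Step 0} (initialization). Choose $x^1\in\dom g$, $\omega_1>0$, and $\theta\in(0,1/2)$. Put $k:=1$.

{\bf Step 1} (inexact subproblem). Find a point $x^{k+1}\in T(x^k,\omega_k)$.

{\bf Step 2} (tolerance update). Put
\begin{equation}\label{dk}
d_k:=\max\{\omega_k,\ \ph_v(x^k)-\ph_v(x^{k+1})\}
\end{equation}
and $\omega_{k+1}:=\theta d_k$. Replace $k$ by $k+1$ and return to Step~1.
\end{Algorithm}

\subsection{Global Convergence with Arbitrary Errors}

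A {\em monotone run} is a sequence in $\dom g$ with $x^{k+1}\in T(x^k,\omega_k)$ and $0\le\omega_k\le\ph_v(x^k)-\ph_v(x^{k+1})$ for all $k$. In this subsection a {\em run} is either a monotone run or a sequence generated by Algorithm~\ref{alg}. In both cases $d_k$ is given by \eqref{dk}. For Algorithm~\ref{alg} we put $\mathcal E_k:=\ph_v(x^k)+2\omega_k$. For monotone runs we put $\mathcal E_k:=\ph_v(x^k)$ and $\theta:=0$.

With $w^k:=\nabla H(x^k)$ and $u^k:=w^k+v$, identity \eqref{value} gives
\begin{equation}\label{step}
D_G(x^k,u^k)+D_H(x^{k+1},w^k)=\ph_v(x^k)-\ph_v(x^{k+1})+D_G(x^{k+1},u^k).
\end{equation}

\begin{Remark}\label{rem:source}
By \eqref{step}, the exact method generates monotone runs. So does \cite[Algorithm~3]{kmpt} with its quadratic tolerance rule, once the null iterations are deleted, unless the iterates are eventually constant. Indeed, if $\epsilon$ is the current error radius of that method, then at a non-null iteration $\omega_k\le m\lambda^2\epsilon^2/4$ and $\norm{x^{k+1}-x^k}\ge\lambda\epsilon$. Hence \eqref{step} and \eqref{sc} give $\ph_v(x^k)-\ph_v(x^{k+1})\ge m\lambda^2\epsilon^2/2-\omega_k\ge\omega_k$.
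\end{Remark}

\begin{Proposition}\label{prop:run}
Every run satisfies
\begin{equation}\label{lyap}
(1-2\theta)d_k\le\mathcal E_k-\mathcal E_{k+1}\le3d_k,\qquad D_G(x^k,u^k)+\tfrac m2\norm{x^{k+1}-x^k}^2\le2d_k .
\end{equation}
Suppose in addition that $\norm{2w^k+v}\le\ell$ for all $k$, and let $j\ge j_0$. Then:

{\bf(i)} If $3d_k\le\ve_j$, then every point of the segment $[x^k,x^{k+1}]$ is $j$-critical for $v$.

{\bf(ii)} The set $I_j:=\{k\mid\ve_{j+1}<3d_k\le\ve_j\}$ has at most $QN_j(v)$ elements, where $Q$ depends only on $n$ and $\theta$.
\end{Proposition}

\begin{proof}
Put $a_k:=\ph_v(x^k)-\ph_v(x^{k+1})$. The right-hand side of \eqref{step} is at most $a_k+\omega_k$. This gives the second estimate in \eqref{lyap} and shows that $a_k\ge-\omega_k$. Hence $d_k\le a_k+2\omega_k\le3d_k$, and the first estimate follows for Algorithm~\ref{alg}. For monotone runs, $\mathcal E_k-\mathcal E_{k+1}=d_k$.

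By \eqref{step}, the convex function $D_G(\cdot,u^k)+D_H(\cdot,w^k)$ is at most $3d_k$ at both ends of the segment. This proves (i).

For (ii), take an integer $Q>6(\beta+1)/(1-2\theta)$. If $k<k'$ belong to $I_j$ and $[k,k')$ contains at least $Q$ elements of $I_j$, then
\[
\ph_v(x^k)-\ph_v(x^{k'})\ge\mathcal E_k-\mathcal E_{k'}-2d_k\ge Q(1-2\theta)\ve_j/6-\ve_j>\beta\ve_j .
\]
By Proposition~\ref{prop:key}(ii), the cores of $x^k$ and $x^{k'}$ are disjoint. Apply Proposition~\ref{prop:count}(i) to every $Q$th element of $I_j$, starting with the first.
\end{proof}

\begin{Theorem}\label{thm:conv}
Let $f$ be a $\mathcal C^1$ function satisfying \eqref{descent}, let $g$ be proper, l.s.c., and $\varrho$-weakly convex, and let $0<\lambda<1/\max\{L,\varrho\}$. Then:

{\bf(i)} For almost every $v$, each bounded set contains finitely many stationary points of $\ph_v$.

{\bf(ii)} For almost every $v$, every bounded run has finite length and converges to a stationary point $\bar x$ of $\ph_v$, and $\mathcal E_k\to\ph_v(\bar x)$.

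{\bf(iii)} Fix $r>0$ and $\theta$. There are a constant $C$ and measurable functions $\mathcal I_\eta$ on $r\B$, $0<\eta<1/2$, such that $\int_{r\B}\mathcal I_\eta(v)\,dv\le C\log(1/\eta)$ and the following holds. For $v\in r\B$, every run contained in $r\B$ with $\ph_0(x^1)\le r$ and $\omega_1\le r$ has at most $\mathcal I_\eta(v)$ iterations with residual greater than $\eta$.
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:count}(i), almost every $v$ satisfies, for all $\ell\in\N$,
\[
\liminf_jN_j(v)<\infty\qquad\text{and}\qquad\sum_{j\ge j_0}\sqrt{\ve_j}\,N_j(v)<\infty .
\]
Stationary points $x$ with $\norm{2\nabla H(x)+v}\le\ell$ are $j$-critical for all $j$. By Proposition~\ref{prop:key}(ii), any finitely many of them have disjoint cores when $j$ is large. Their number is thus at most $\liminf_jN_j(v)$, which proves (i).

A bounded run satisfies $\norm{2w^k+v}\le\ell$ for some $\ell$. Since $\ph_v$ is bounded below on bounded sets, \eqref{lyap} gives $\sum_kd_k<\infty$. Only finitely many steps have $3d_k>\ve_{j_0}$. By Proposition~\ref{prop:run}, the remaining steps have total length at most $2Qm^{-1/2}\sum_j\sqrt{\ve_j}N_j(v)$. Hence $x^k\to\bar x$ and $u^k\to\bar u:=\nabla H(\bar x)+v$ for some $\bar x$.

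As $D_G(x^k,u^k)\to0$, lower semicontinuity gives $D_G(\bar x,\bar u)=0$, so $\bar x$ is stationary. Continuity of $G^*$ then gives $G(x^k)\to G(\bar x)$. Together with $\omega_k\to0$, this proves (ii).

In (iii), one value of $\ell$ serves for all runs, and $\sum_kd_k$ is bounded uniformly. So the number of steps with $3d_k>\ve_{j_0}$ is at most a constant $C'$. By \eqref{sc} and \eqref{lyap}, a residual greater than $\eta$ forces $d_k>m\lambda^2\eta^2/4$. Take $\mathcal I_\eta:=C'+Q\sum N_j$, where the sum is over the $O(\log(1/\eta))$ indices $j\ge j_0$ with $\ve_j>3m\lambda^2\eta^2/4$.
\end{proof}

\subsection{Convergence to Local Minimizers with Random Errors}

Now let the iterates of Algorithm~\ref{alg} be random vectors adapted to a filtration $\{\mathcal F_k\}$, and write $T_k:=T(x^k,\omega_k)$.

\begin{Definition}[spread errors]\label{def:spread}
The errors are {\em spread} if there is a function $\alpha:(0,1)\to(0,1]$ such that, almost surely for every $k$, the conditional law $\mu_k$ of $x^{k+1}$ given $\mathcal F_k$ satisfies
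\[
\mu_k\big(p+s(T_k-p)\big)\ge\alpha(s)\quad\text{for all }p\in T_k\text{ and }s\in(0,1).
\]
\end{Definition}

The uniform distribution on $T_k$, relative to its affine hull, has this property with $\alpha(s)=s^n$. It also suffices to draw a uniform point with a fixed positive probability and to return any admissible point otherwise. The definition is invariant under affine changes of coordinates, in particular under \eqref{rescale}.

The next proposition shows that spread errors excite the direction $e$ of Proposition~\ref{prop:blow}.

\begin{Proposition}\label{prop:exit}
Consider the subsequence given by Proposition~{\rm\ref{prop:blow}}. Suppose that $t<1$, that the vectors $b_j:=B_j^{-1}(v-\pi_1(z_j))$ are bounded, and that the errors are spread. Let $y^k$ be the rescaled coordinate of $x^k$ at level $j$. For any $R,\omega>0$ there is $c>0$ such that, for all large $j$ and all $k$,
\[
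\mathbb P\big(\norm{y^i}>R\text{ for some }i>k\;\big|\;\mathcal F_k\big)\ge c\quad\text{on the event }\{\norm{y^k}\le R,\ \omega_k\ge\omega\ve_j\}.
\]
\end{Proposition}

\begin{proof}
In rescaled coordinates, $T_i$ becomes $\{p\mid D_{G_j}(p,\zeta^i)\le\omega_i/\ve_j\}$, where $\zeta^i:=\nabla H_j(y^i)+b_j$. There is a constant $U$ such that $\norm{\zeta^i}\le U$ whenever $\norm{y^i}\le R$ and $j$ is large. Put $R':=2R+1$.

{\em Claim.} For each $\omega'>0$ there is $r\in(0,1)$ such that the following holds for all large $j$ and for each choice of sign. If $\norm\zeta\le U$ and the set $T:=\{p\mid D_{G_j}(p,\zeta)\le\omega'\}$ lies in $R'\B$, then some $p_0\in T$ satisfies
\begin{equation}\label{gain}
\pm\big(t\la\nabla H_j(p),e\ra-\la\zeta,e\ra\big)\ge\omega'/(8R')\quad\text{whenever }\norm{p-p_0}\le r .
\end{equation}

We treat the plus sign, since the other follows on replacing $e$ by $-e$. If the claim is false, it fails along a subsequence for vectors $\zeta_j\to\zeta$, the corresponding sets $T^j\subset R'\B$, and radii $r_j\to0$. The functions $F_j:=G_j-\la\zeta_j,\cdot\ra$ epi-converge to $F:=G_\infty-\la\zeta,\cdot\ra$. Their minimizers lie in $R'\B$, so $\min F_j\to\min F=F(p_*)$ for some $p_*\in R'\B$.

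Using recovery sequences, we see that every point where $F<\min F+\omega'$ is a limit of points of $T^j$. In particular, it lies in $R'\B$. By Proposition~\ref{prop:blow}(ii),
\[
F(p_*+\sigma e)-F(p_*)=t\big[H_\infty(p_*+\sigma e)-H_\infty(p_*)\big]-\sigma\la\zeta,e\ra .
\]
This expression is finite and continuous in $\sigma$. Hence it equals $\omega'/2$ for some $\sigma\in(0,2R']$. Choose $p_j\in T^j$ converging to $p_*+\sigma e$. For any $p_j'$ with $\norm{p_j'-p_j}\le r_j$, convexity gives
\[
t\la\nabla H_j(p_j'),e\ra-\la\zeta_j,e\ra\ge t\,\frac{H_j(p_j')-H_j(p_j'-\sigma e)}\sigma-\la\zeta_j,e\ra\longrightarrow\frac{\omega'}{2\sigma}\ge\frac{\omega'}{4R'} .
\]
This contradiction proves the claim.

Consider an iteration $i$ with $\norm{y^i}\le R$ and $\omega_i\ge\omega'\ve_j$, and prescribe a sign. If the rescaled set $T_i$ is not contained in $R'\B$, let $p_0$ be a point of largest norm in it. Then $p_0+\frac14(T_i-p_0)$ lies outside $R\B$. Otherwise the claim provides $p_0\in T_i$ such that the inequality in \eqref{gain} holds on $p_0+\frac r{2R'}(T_i-p_0)$. Thus, with conditional probability at least $c(\omega'):=\min\{\alpha(1/4),\alpha(r/(2R'))\}$,
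\begin{equation}\label{alt}
\norm{y^{i+1}}>R\qquad\text{or}\qquad\pm\big(t\la\zeta^{i+1}-b_j,e\ra-\la\zeta^i,e\ra\big)\ge\omega'/(8R').
\end{equation}

If $t=0$, take $i=k$ and $\omega'=\omega$, and choose the sign so that $\pm\la\zeta^k,e\ra\ge0$. The second alternative is then impossible, and the proof is complete.

If $0<t<1$, put $h_i:=\la\zeta^i,e\ra+t\la b_j,e\ra/(1-t)$. The second alternative reads
\[
\pm th_{i+1}\ge\pm h_i+\omega'/(8R').
\]
Choose the sign so that $\pm h_k\ge0$. Since $\omega_{k+i}\ge\theta^i\omega\ve_j$, we can apply \eqref{alt} successively with $\omega'=\omega,\theta\omega,\ldots,\theta^{P-1}\omega$. With conditional probability at least $c:=\prod_{i<P}c(\theta^i\omega)$, either the run leaves $R\B$ within $P$ steps or $\pm h_{k+P}\ge t^{-P}\omega/(8R')$. But $|h_i|$ is bounded by a constant as long as $\norm{y^i}\le R$. So for a sufficiently large fixed $P$, the run leaves $R\B$ in either case.
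\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Let $f$ be a $\mathcal C^1$ function satisfying \eqref{descent}, let $g$ be proper, l.s.c., and $\varrho$-weakly convex, and let $0<\lambda<1/\max\{L,\varrho\}$. There is a set of tilts of measure zero, depending only on $f$, $g$, and $\lambda$, outside which the following holds. For all $x^1\in\dom g$, $\omega_1>0$, and $\theta\in(0,1/2)$, and for any spread errors, the sequence generated by Algorithm~{\rm\ref{alg}} almost surely either is unbounded, or has finite length and converges to a strong local minimizer of $\ph_v$. The first alternative does not occur if $\ph_v$ has bounded sublevel sets.
\end{Theorem}

\begin{proof}
The last assertion follows from $\ph_v(x^k)\le\mathcal E_k\le\mathcal E_1$. Take $v\notin\pi_1(\{\tau=1\})$ for which Theorem~\ref{thm:conv}(i,ii) holds and Proposition~\ref{prop:generic} holds for every $\ell$. By Proposition~\ref{prop:sard}, this excludes only a null set.

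Fix $\ell$ and a stationary point $\bar x$ that is not a strong local minimizer. There are countably many such pairs, so it suffices to show that the event
\[
\Omega:=\{x^k\to\bar x\ \text{ and }\ \norm{2w^k+v}\le\ell\text{ for all }k\}
\]
has probability zero. We may assume that $\bar z:=2\nabla H(\bar x)+v$ lies in $\ell\B$. By \eqref{stable} and the choice of $v$, we have $t:=\tau(\bar z)<1$.

Take $A$, $A_j$, $N$, and $J$ from Proposition~\ref{prop:generic}. For $j\in J$, choose $z_j\in A_j$ in the core of the triple $(\bar x,u(\bar z),w(\bar z))$. By Proposition~\ref{prop:key}(i), $z_j\to\bar z$ and the vectors $b_j=B_j^{-1}(v-\pi_1(z_j))$ are bounded. Since $D_W(\bar x,z_j)\le2\ve_j$, the rescaled coordinate of $\bar x$ has norm at most $3$ by \eqref{coercive}. Replace $J$ by the subsequence from Proposition~\ref{prop:blow}. All these choices are deterministic.

{\em Step~1: confinement.} We show that there is $R$ such that, for large $j\in J$, every connected set of $j$-critical points for $v$ containing $\bar x$ has its rescaled coordinates in $R\B$.

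Let $x$ be $j$-critical with rescaled coordinate $y\in r\B$. Write its triple as $w_0=w(z_j)+B_j\eta$ and $u_0=u(z_j)+B_j(\eta+b_j)$. The gaps $D_{H_j}(y,\eta)$ and $D_{G_j}(y,\eta+b_j)$ are at most $1$, so
\[
\norm\eta\le1+\sup\nolimits_{(r+1)\B}H_j,\qquad G_j(y)\le1+\la\eta+b_j,y\ra .
\]
By \eqref{coercive}, the function $\gamma$ in \eqref{gamma} therefore satisfies
\[
\ve_j^{-1}\gamma(z_j+B_j\zeta)=W_j(y)+W_j^*(\zeta)-\la\zeta,y\ra+q_j(\zeta-2\eta-b_j)\le C(r)\quad\text{for }\zeta\in\B,
\]
where $C(r)\ge1$ is independent of $x$ and of large $j$. Lemma~\ref{lem:sec}(i) gives $B_j\B\subset C(r)(K-K)$. If the core of another $j$-critical point, with coordinate $y'$, meets $K^\circ$, then Proposition~\ref{prop:key}(ii) yields $\norm{y'-y}\le\beta C(r)$.

Put $r_0:=3$, $r_{i+1}:=r_i+\beta C(r_i)+1$, and $R:=r_N$. A connected set as above that leaves $R\B$ contains points with coordinates of norms $r_0,\ldots,r_N$. Their $N+1$ cores are pairwise disjoint. This contradicts Proposition~\ref{prop:count}(i), because $N_j(v)\le N$.

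{\em Step~2: the tolerance reaches the current scale.} Put $\Delta_k:=\mathcal E_k-\ph_v(\bar x)$ and $a:=(1-2\theta)/3$. On $\Omega$, the sequence $\Delta_k$ decreases strictly to $0$, by \eqref{lyap} and Theorem~\ref{thm:conv}(ii). Choose $l\in\N$ with $QN2^{-l/2}<a$, and put $\omega:=\theta2^{-l}/3$. We show that, on $\Omega$, for every large $j\in J$ there is $k$ with
\begin{equation}\label{time}
\Delta_k\le a\ve_j\qquad\text{and}\qquad\omega_k\ge\omega\ve_j .
\end{equation}
For large $j$ there is a last index $k_0$ with $\Delta_{k_0}>a\ve_j$. If $3d_i\le\ve_{j+l}$ for all $i\ge k_0$, then Proposition~\ref{prop:run} and \eqref{generic} give
\[
a\ve_j<\Delta_{k_0}\le\sum_{i\ge k_0}3d_i\le Q\sum_{i\ge l}\ve_{j+i}N_{j+i}(v)\le QN2^{-l/2}\ve_j,
\]
which is impossible. Hence $3d_i>\ve_{j+l}$ for some $i\ge k_0$, and $k:=i+1$ satisfies \eqref{time}. Since every $\Delta_k$ is positive, these indices $k$ tend to infinity with $j$.

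{\em Step~3: escape.} Suppose that $\Omega$ occurs and \eqref{time} holds. By \eqref{lyap}, $3d_i\le\Delta_k/a\le\ve_j$ for all $i\ge k$. By Proposition~\ref{prop:run}(i), the segments $[x^i,x^{i+1}]$ with $i\ge k$, together with their limit $\bar x$, form a connected set of $j$-critical points. Step~1 gives $\norm{y^i}\le R$ for all $i\ge k$.

Let $\Omega_{j,k}\in\mathcal F_k$ be the event that \eqref{time} holds and $\norm{y^k}\le R$. On $\Omega\cap\Omega_{j,k}$ the run never leaves $R\B$ after time $k$. So Proposition~\ref{prop:exit} provides $c>0$ such that, for all large $j\in J$ and all $k$,
\[
\mathbb P(\Omega\mid\mathcal F_k)\le1-c\quad\text{almost surely on }\Omega_{j,k}.
\]
By Step~2, on $\Omega$ these events occur with arbitrarily large $j$ and $k$. On the other hand, L\'evy's zero--one law gives $\mathbb P(\Omega\mid\mathcal F_k)\to1$ almost surely on $\Omega$. Therefore $\mathbb P(\Omega)=0$.
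\end{proof}

\begin{Remark}[comments on the assumptions]\quad

{\bf(i)} {\em Exceptional tilts exist.} Let $n=1$, $f(x)=x|x|/2$, $g=0$, $v=0$, $\lambda=1/3$, and $\theta=1/36$. If $x^k>0$ and $\omega_k\le(x^k)^2/24$, then $T_k\subset[x^k/2,5x^k/6]$ and $d_k\le3(x^k)^2/8$. Hence $\omega_{k+1}\le(x^{k+1})^2/24$. Every run with $x^1=1$ and $\omega_1=1/24$ thus converges to $0$, which is not a local minimizer.

{\bf(ii)} {\em The errors cannot be arbitrary.} A run that starts at a saddle point and receives exact solutions never moves. Theorem~\ref{thm:main} permits such a starting point.

{\bf(iii)} {\em Role of the tolerance rule.} The radii in \cite{kmpt} never increase and are tied to step lengths. At a point of infinite curvature, the squared step length can be much smaller than the objective decrease. The update in Algorithm~\ref{alg} keeps the tolerance at the scale of the decrease, which is what \eqref{time} uses.
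\end{Remark}

\section{Conclusions and Further Research}\label{sec:concl}

For almost every tilt, weak convexity of $g$ and the descent condition on $f$ imply that bounded proximal gradient runs with decrease-controlled tolerances have finite length. With the tolerance rule of Algorithm~\ref{alg} and spread errors, their limits are almost surely strong local minimizers. This answers the local part of the question in \cite{kmpt} for a variant of the method proposed there.

Several questions remain. We do not know whether Theorem~\ref{thm:main} holds for the original nonincreasing radii. The bound in Theorem~\ref{thm:conv}(iii) is an average over tilts, and we have not proved a linear rate for individual tilts. The escape probabilities come from compactness and are not explicit, and we have not analyzed the cost of sampling the admissible sets. Finally, differentiability of $f$ is used to make the Macbeath bodies shrink, so an extension to arbitrary differences of convex functions would need a further argument.

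\end{document}
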